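\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\oS}{{\overline S}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
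\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bX}{\mathbf{X}}

\title{Sharp Noise Amplification in Sparse Fusion Frame Recovery\\ and a Fourth-Root Barrier for Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayaz showed that a fixed $s$-sparse signal in a fusion frame of $N$ subspaces can be recovered from polylogarithmically many random measurements if the subspaces on its support have bounded cumulative coherence with the rest. His error bound multiplies the noise level by $\sqrt s$. We determine how far this factor can be lowered under that hypothesis, for adversarial noise and $m$ Bernoulli or Gaussian measurements. Let $\tau=m/\ln N$ lie between a large constant and a small multiple of $s$, let the subspace dimension be at most polynomial in $N$, and let $N$ be at least a fixed power of $sm$. If mixed $\ell_1/\ell_2$ minimization is run with $K\ge1$ times the noise level, its worst-case factor has order $K+K^{-1}\sqrt{s/\tau}$. So the square root is real for $K=1$, and overestimating the noise reduces it to $(s/\tau)^{1/4}$. We then prove that least squares with an \emph{arbitrary} convex penalty, even one designed for the frame and the matrix, cannot beat this fourth root. This is sharp up to a constant when the errors in the signal and in the fitted measurements are both counted, and up to $(\ln N)^{1/4}$ for the signal error alone. On the same example a simple nonconvex decoder has a constant factor.
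\end{abstract}

\section{Introduction}

Compressed sensing recovers sparse vectors from few linear measurements \cite{FR}. Fusion frames \cite{CK} replace the vectors of a frame by subspaces. Boufounos, Kutyniok and Rauhut \cite{BKR} combined the two: a signal consists of one vector from each of $N$ subspaces of dimension $k$, only $s$ of these vectors are nonzero, and $m$ linear combinations of them are observed.

Incoherence of the subspaces allows $m$ to be much smaller than $s$. Ayaz, Dirksen and Rauhut \cite{ADR} proved that $m\gtrsim(\ln^2s+\lambda s)(k+\ln N)$ measurements suffice, where $\lambda$ is the largest coherence between any two subspaces. Their error is at most a constant times the noise level. Ayaz \cite{Ayaz} needs only a \emph{local} parameter $\|\Lambda_S\|_\infty$, which measures the coherence with the support $S$ and ignores how the other subspaces lie relative to each other. By \cite[Theorem 4.2]{Ayaz}, if
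\begin{equation}\label{ayazm}
m\ge C(1+\|\Lambda_S\|_\infty)\ln(N)\ln(sk)\ln(\varepsilon^{-1}),
\end{equation}
then mixed $\ell_1/\ell_2$ minimization recovers a fixed $\bx$ from Bernoulli measurements with noise level $\eta$, with probability $1-\varepsilon$, up to the error
\begin{equation}\label{ayazerr}
\|\hx-\bx\|_2\le C_1\sigma_s(\bx)_1+C_2\sqrt s\,\eta .
\end{equation}
Here $\sigma_s(\bx)_1$ is the error of best $s$-term approximation. A factor $\sqrt s$ is typical of proofs by dual certificates, and one may suspect that it comes from the proof. Moreover \eqref{ayazerr} does not improve with $m$, although the errors in the experiments of \cite[Section 5]{Ayaz} do.

In this paper we find the correct form of \eqref{ayazerr}. Put $\tau=m/\ln N$. Under a condition weaker than \eqref{ayazm}, the program with constraint radius $K\eta$, $K\ge1$, satisfies
\begin{equation}\label{law}
\|\hx-\bx\|_2\le C\,\frac{\sigma_s(\bx)_1}{\sqrt\tau}+C\Big(K+\frac1K\sqrt{\frac s\tau}\Big)\eta
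\end{equation}
(Theorem \ref{upper}). The noise term is sharp for every $K$ once $N\ge\max\{2s,8m^2\}$ (Theorem \ref{lowerL1}). At the sample size \eqref{ayazm}, the $\sqrt s$ in \eqref{ayazerr} can therefore be improved by no more than a logarithmic factor. For $\tau\le s$, the best radius gives the factor $(s/\tau)^{1/4}$.

Our main lower bound, Theorem \ref{barrier}, shows that the fourth root is not a defect of the $\ell_1/\ell_2$ norm. We construct a fusion frame on which least squares with any convex penalty loses this factor, for any matrix with roughly normalized columns. The penalty need not be a norm, separable or efficiently computable. It may depend on everything except the signal and the data. The bound is for the sum of the signal error and the error in the fitted measurements. For the signal error alone we obtain $(s/m)^{1/4}$. Corollary \ref{tight} gives the parameter ranges, and a nonconvex decoder that loses only a constant on the same frame. We know of no earlier lower bound on the noise factor in this model.

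\subsection{Notation}
Let $[N]=\{1,\dots,N\}$, with $N\ge2$, and $\oS=[N]\setminus S$. Block vectors are bold. For $\bz=(z_j)_{j=1}^N$ we write $\|\bz\|_{2,1}=\sum_j\|z_j\|_2$ and $\|\bz\|_{2,\infty}=\max_j\|z_j\|_2$, and $\bz_S$ is $\bz$ with the blocks outside $S$ set to zero. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive universal constants that may change from line to line. Subscripted constants keep their values from Section 3 on. The standard tools (T1)--(T5) are stated in the Appendix.

\section{Background on Fusion Frames}

Let $W_1,\dots,W_N\subset\R^d$ be subspaces of dimension $k$, with orthogonal projections $P_j$. If they span $\R^d$, they form a fusion frame. Signals belong to $\cH=\{(x_j)_{j=1}^N:x_j\in W_j\}$, and $\cH_S$ consists of those supported on $S$.

\subsection{Sparse recovery problem}
Let $A=(a_{ij})\in\R^{m\times N}$ have columns $a_j$, and put $\tilde A=A/\sqrt m$, $\tilde a_j=a_j/\sqrt m$. We call $A$ Bernoulli or Gaussian if its entries are independent uniform signs or independent standard normal variables. Define
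\[
\Phi:\cH\to\R^{md},\qquad (\Phi\bz)_i=\frac1{\sqrt m}\sum_{j=1}^Na_{ij}z_j .
\]
Its restriction to $\cH_I$ is $\Phi_I$. In particular $\Phi_\ell^*\bh=m^{-1/2}\sum_ia_{i\ell}P_\ell h_i$. We call a set $I$ \emph{well conditioned} if $\|\Phi_I^*\Phi_I-\Id\|\le1/2$. This property passes to subsets.

We observe $\by=\Phi\bx+\be$ with $\|\be\|_2\le\eta$, which is the model of \cite{Ayaz} divided by $\sqrt m$. The noise may depend on $A$ and $\bx$. We study the programs
\begin{align*}
(L1)^R\qquad&\min_{\bz\in\cH}\|\bz\|_{2,1}\quad\text{s.t.}\quad\|\Phi\bz-\by\|_2\le R,\\
(P_\rho)\qquad&\min_{\bz\in\cH}\ \tfrac12\|\Phi\bz-\by\|_2^2+\rho(\bz),
\end{align*}
where $\rho:\cH\to\R\cup\{+\infty\}$ is a \emph{convex penalty}, that is, a proper, closed, convex function. The choice $\rho=\mu\|\cdot\|_{2,1}$, $\mu>0$, is the group Lasso $(GL)_\mu$. By Lagrange duality, if $(L1)^R$ is strictly feasible, then a nonzero solution has residual norm exactly $R$ and solves $(GL)_\mu$ for some $\mu>0$. We set
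\[
\Err(\hx)=\|\hx-\bx\|_2+\|\Phi(\hx-\bx)\|_2 .
\]

\subsection{Incoherence matrix}
As in \cite{Ayaz}, let $\Lambda=(\alpha_{ij})$, where $\alpha_{ij}=\|P_iP_j\|$ for $i\ne j$ and $\alpha_{ii}=0$, and let
\[
\|\Lambda_S\|_\infty=\max_{i\in[N]}\sum_{j\in S}\alpha_{ij},\qquad
\|\Lambda^I\|_\infty=\max_{i\in I}\sum_{j\in I}\alpha_{ij}.
\]

\subsection{Relation with other recovery problems}
Krahmer and St\"oger \cite{KS} showed that the dimension factors in the noise bounds for matrix completion and blind deconvolution reflect real ill-conditioning. They exhibit distant feasible points of small nuclear norm. Our lower bounds concern the minimizers themselves.

For regression with random noise, Bellec \cite{Bellec} bounds the prediction error of seminorm-penalized estimators from below by a noise barrier and a large signal bias. The proof of Theorem \ref{lowerL1} uses the same dichotomy. Zhang, Wainwright and Jordan \cite{ZWJ} used nearly parallel columns to defeat coordinate-separable penalties, and our examples use nearly parallel subspaces. Celentano and Montanari \cite{CM} proved a barrier for general convex penalties in a different setting, with Gaussian designs, random noise and proportional asymptotics.

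\section{Stable and Robust Recovery}

Our upper bound covers all radii and all penalty parameters at once.

\begin{theorem}\label{upper}
Fix $S\subset[N]$ with $|S|=s\ge1$, a vector $\bx^0\in\cH_S$ and $\varepsilon\in(0,1/2)$. Let $A$ be Bernoulli or Gaussian, let $\tau=m/\ln N$, and assume that
\begin{equation}\label{mcond}
m\ge C\big[(1+\|\Lambda_S\|_\infty)\ln(N/\varepsilon)+\ln k\big].
\end{equation}
With probability at least $1-\varepsilon$, the following holds for all $\bx\in\cH$ with $\bx_S=\bx^0$, all $\eta\ge0$ and all $\|\be\|_2\le\eta$. Write $\sigma=\|\bx_\oS\|_{2,1}$.
\begin{itemize}
\item[(a)] For every $K\ge1$, every solution of $(L1)^{K\eta}$ satisfies
\[
\Err(\hx)\le C\frac{\sigma}{\sqrt\tau}+C\Big(K+\frac1K\sqrt{\frac s\tau}\Big)\eta .
\]
\item[(b)] For every $\mu>0$, every solution of $(GL)_\mu$ satisfies
\[
\Err(\hx)\le C\frac{\sigma}{\sqrt\tau}+C\Big(\eta+\mu\sqrt{s+\tau}+\frac{\eta^2}{\mu\sqrt\tau}\Big).
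\]
\end{itemize}
\end{theorem}

If $S$ indexes the $s$ largest blocks, then $\sigma=\sigma_s(\bx)_1$ and (a) gives \eqref{law}. For $sk\ge2$, Condition \eqref{ayazm} implies \eqref{mcond} up to the constant. If $\tau\le s$ and $\eta>0$, the choices $K=(s/\tau)^{1/4}$ and $\mu=\eta(s\tau)^{-1/4}$ both make the noise term $C(s/\tau)^{1/4}\eta$.

\subsection{Recovery lemma}
One dual vector yields only the square root. For the fourth root we need a dual vector for each $\mu$. As in the primal-dual witness method \cite{Wain}, we take it from the group Lasso restricted to $S$.

\begin{lemma}\label{recovery}
Let $t\ge1$ be an integer, and let $S\cup T$ be well conditioned whenever $|T|\le t$. Suppose that for every $\mu>0$ there is $\bz_\mu\in\cH_S$ such that $\bh_\mu=\Phi(\bx^0-\bz_\mu)/\mu$ satisfies
\begin{equation}\label{cert}
\Phi_S^*\bh_\mu\in\partial\|\cdot\|_{2,1}(\bz_\mu),\qquad
\|\bh_\mu\|_2^2\le2s,\qquad
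\max_{\ell\in\oS}\|\Phi_\ell^*\bh_\mu\|_2\le\tfrac12 ,
\end{equation}
with the subdifferential taken in $\cH_S$. Then (a) and (b) of Theorem \ref{upper} hold with $t$ in place of $\tau$.
\end{lemma}

\begin{proof}
Put $\bv=\hx-\bx$. Split $\oS$ into consecutive groups $T_1,T_2,\dots$ of size $t$ (the last may be smaller), in order of decreasing $\|v_j\|_2$. Then $\sum_{i\ge2}\|\bv_{T_i}\|_2\le\|\bv_\oS\|_{2,1}/\sqrt t$. By the conditioning assumption,
\[
\|\bv_{S\cup T_1}\|_2\le\sqrt2\,\|\Phi\bv_{S\cup T_1}\|_2\le\sqrt2\,\|\Phi\bv\|_2+\sqrt3\sum_{i\ge2}\|\bv_{T_i}\|_2 .
\]
Hence
\begin{equation}\label{key}
\|\bv\|_2\le\sqrt2\,\|\Phi\bv\|_2+3\|\bv_\oS\|_{2,1}/\sqrt t .
\end{equation}

\emph{Part (b).} Let $\bar\bz=\bz_\mu+\bx_\oS$ and $\bw=\hx-\bar\bz$. Then $\bw_\oS=\bv_\oS$, and the residual is
\begin{equation}\label{resid}
\br=\by-\Phi\hx=\mu\bh_\mu+\be-\Phi\bw .
\end{equation}
Optimality of $\hx$ gives $-\la\br,\Phi\bw\ra\le\mu(\|\bar\bz\|_{2,1}-\|\hx\|_{2,1})$, that is,
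\[
\|\Phi\bw\|_2^2\le\la\be,\Phi\bw\ra+\mu\big[\la\Phi^*\bh_\mu,\bw\ra+\|\bar\bz\|_{2,1}-\|\hx\|_{2,1}\big].
\]
By \eqref{cert}, the blocks in $S$ contribute at most $0$ to the bracket. Since $\|\hx_\oS\|_{2,1}\ge\|\bv_\oS\|_{2,1}-\sigma$, the other blocks contribute at most $2\sigma-\frac12\|\bv_\oS\|_{2,1}$. Thus
\[
\|\Phi\bw\|_2^2+\tfrac\mu2\|\bv_\oS\|_{2,1}\le\eta\|\Phi\bw\|_2+2\mu\sigma ,
\]
which implies
\begin{equation}\label{two}
\|\bv_\oS\|_{2,1}\le\frac{\eta^2}{2\mu}+4\sigma,\qquad
\|\Phi\bw\|_2\le\eta+\sqrt{2\mu\sigma}.
\end{equation}
Now $\Phi\bv=\Phi\bw-\mu\bh_\mu$ and $\sqrt{2\mu\sigma}\le\mu\sqrt t+\sigma/\sqrt t$. So (b) follows from \eqref{key}.

\emph{Part (a).} Here $\|\Phi\bv\|_2\le(K+1)\eta$. By \eqref{key} it suffices to prove
\begin{equation}\label{goal}
\|\bv_\oS\|_{2,1}\le C\sigma+C\sqrt s\,\eta/K .
\end{equation}

Suppose first that $K\le4$ or $\eta=0$. As $\mu\to0$, we have $\Phi(\bx^0-\bz_\mu)\to0$ and hence $\bz_\mu\to\bx^0$. A limit point $\bh$ of the $\bh_\mu$ therefore satisfies \eqref{cert} with $\bx^0$ in place of $\bz_\mu$. Since $\bx$ is feasible,
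\[
0\ge\|\hx\|_{2,1}-\|\bx\|_{2,1}\ge\la\bh,\Phi\bv_S\ra+\|\bv_\oS\|_{2,1}-2\sigma
\ge-\sqrt{2s}\,(K+1)\eta+\tfrac12\|\bv_\oS\|_{2,1}-2\sigma .
\]
This gives \eqref{goal}.

Now let $K>4$ and $\eta>0$. If $\hx=0$, then $\|\bv_\oS\|_{2,1}=\sigma$. Otherwise, since $\bx$ is strictly feasible, $\hx$ solves some $(GL)_\mu$ and $\|\br\|_2=K\eta$. From \eqref{resid} and \eqref{two},
\[
K\eta/2\le(K-2)\eta\le\mu\sqrt{2s}+\sqrt{2\mu\sigma}.
\]
One of the last two terms is at least $K\eta/4$. If it is the first, then $\eta^2/\mu\le4\sqrt{2s}\,\eta/K$. If it is the second, then $\eta^2/\mu\le32\sigma/K^2\le2\sigma$. In both cases \eqref{two} gives \eqref{goal}.
\end{proof}

\subsection{Auxiliary results}
We first need a conditioning estimate strong enough for a union bound over $T$. We remove $k$ by comparing trace moments, in the spirit of \cite{BvH}, and then decouple as in \cite{LV}.

\begin{lemma}\label{cond}
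There is a universal $c_1\in(0,1)$ with the following property. If $A$ is Bernoulli or Gaussian, $\gamma\ge1$, $\|\Lambda^I\|_\infty\le\gamma$ and $\gamma\ln N\le c_1m$, then $I$ is well conditioned with probability at least $1-3N^2k\exp(-c_1m)$.
\end{lemma}

\begin{proof}
The diagonal blocks of $\Phi_I^*\Phi_I-\Id$ are $(\|\tilde a_j\|_2^2-1)P_j$. They vanish in the Bernoulli case. In the Gaussian case they all have norm at most $1/4$, except with probability $2N\exp(-cm)$. The off-diagonal part is $Z/m$, where $Z$ has blocks $\la a_i,a_j\ra P_iP_j$ for distinct $i,j\in I$.

Let $G\in\R^{m\times I}$ be Gaussian with columns $g_i$, and let $Z_0=(\alpha_{ij}\la g_i,g_j\ra)_{i,j\in I}$. For an integer $p\ge1$, expand $\E\tr Z^{2p}$ over closed walks $i_1,\dots,i_{2p},i_{2p+1}=i_1$ whose consecutive vertices are distinct. A walk contributes
\[
\E\Big[\prod_q\la a_{i_q},a_{i_{q+1}}\ra\Big]\cdot\tr\prod_qP_{i_q}P_{i_{q+1}} .
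\]
The expectation is a sum of products of moments of the entries. So it is nonnegative and at most its Gaussian counterpart. The trace is at most $k\prod_q\alpha_{i_qi_{q+1}}$ in absolute value, because the product has rank at most $k$. Together with (T1), this gives
\[
\E\|Z\|^{2p}\le k\,\E\tr Z_0^{2p}\le kN\,4^{2p}\,\E\|Z_1\|^{2p},\qquad Z_1=(\alpha_{ij}\la g_i,g_j'\ra)_{i,j\in I},
\]
where $G'$ is an independent copy of $G$.

Let $D_j=\diag(\alpha_{ij})_{i\in I}$ and $\Theta=\max_{j\in I}\|GD_j^{1/2}\|$. The $j$-th column of $Z_1$ is $D_jG^*g_j'$. Given $G$, the matrix $Z_1$ is thus a Gaussian series with variance parameters
\[
\Big\|\sum_jD_jG^*GD_j\Big\|\le\Theta^2\Big\|\sum_jD_j\Big\|\le\gamma\Theta^2,\qquad
\max_j\|GD_j\|_F^2\le\Theta^2\max_j\tr D_j\le\gamma\Theta^2 .
\]
Also $\|Z_1\|$ is a $\Theta$-Lipschitz function of $G'$, since $\|D_jG^*\|\le\Theta$. By (T2),
\[
\E_{G'}\|Z_1\|^{2p}\le\big[C\Theta(\sqrt{\gamma\ln N}+\sqrt p)\big]^{2p}.
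\]
For $p,\gamma\le m$, (T3) gives $\E\Theta^{2p}\le N(C\sqrt m)^{2p}$. Altogether,
\[
\E\|Z\|^{2p}\le kN^2\big[C\sqrt m\,(\sqrt{\gamma\ln N}+\sqrt p)\big]^{2p}.
\]
Take $p=\lceil c_2m\rceil$ with $c_2$ small, and then $c_1\le c_2/2$ small. The hypothesis forces $c_2m\ge1$, so $p\le2c_2m$, and the bracket is at most $m/12$. By Markov's inequality, $\Prob(\|Z\|>m/4)\le kN^23^{-2p}$.
\end{proof}

For a well conditioned $J\subset S$ and $\mu>0$, define
\[
\bz^J_\mu=\operatorname*{argmin}_{\bz\in\cH_J}\ \tfrac12\|\Phi(\bx^0_J-\bz)\|_2^2+\mu\|\bz\|_{2,1},\qquad
\bu^J_\mu=\frac{\bx^0_J-\bz^J_\mu}{\mu},\qquad \bh^J_\mu=\Phi\bu^J_\mu .
\]
These vectors depend on $A$ only through the columns in $J$. Optimality means that
\begin{equation}\label{kkt}
\Phi_J^*\bh^J_\mu\in\partial\|\cdot\|_{2,1}(\bz^J_\mu).
\end{equation}
The next lemma shows that the whole path $\mu\mapsto\bh_\mu^J$ has a small net.

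\begin{lemma}\label{path}
If $J\subset S$ is well conditioned, then $\|\bh^J_\mu\|_2^2\le2s$ for all $\mu>0$. Moreover, there is a set of at most $800s$ parameters such that every $\bh^J_\mu$ is within distance $1/20$ of $\bh^J_\nu$ for some $\nu$ in this set.
\end{lemma}

\begin{proof}
We drop the superscript. By \eqref{kkt},
\[
\|\bh_\mu\|_2^2=\la\bu_\mu,\Phi_J^*\bh_\mu\ra\le\sqrt s\,\|\bu_\mu\|_2\le\sqrt{2s}\,\|\bh_\mu\|_2 .
\]
Let $\nu<\mu$ and $\bw=\bh_\nu-\bh_\mu$. Monotonicity of the subdifferential gives $\la\bz_\nu-\bz_\mu,\Phi_J^*\bw\ra\ge0$, which reads $\la\mu\bh_\mu-\nu\bh_\nu,\bw\ra\ge0$. Hence $(\mu-\nu)\la\bh_\mu,\bw\ra\ge\nu\|\bw\|_2^2\ge0$, and so
\[
\|\bh_\nu-\bh_\mu\|_2^2\le\|\bh_\nu\|_2^2-\|\bh_\mu\|_2^2 .
\]
Divide $[0,2s]$ into $800s$ intervals of length $1/400$. For each interval that contains a value $\|\bh_\nu\|_2^2$, choose one such $\nu$.
\end{proof}

\begin{lemma}\label{loo}
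Let $A$ be Bernoulli or Gaussian and assume \eqref{mcond}. Outside an event of probability at most $\varepsilon/2$, the following holds. If $S\cup\{\ell\}$ is well conditioned for all $\ell\in[N]$, then
\begin{equation}\label{looeq}
\|\Phi_\ell^*\bh_\mu^{S\setminus\{\ell\}}\|_2\le\tfrac1{12}\big(1+\|\bu_\mu^{S\setminus\{\ell\}}\|_{2,\infty}\big)
\qquad\text{for all }\ell\in[N],\ \mu>0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Gamma=1+\|\Lambda_S\|_\infty\le m$. Fix $\ell$, and let $J=S\setminus\{\ell\}$ and $D=\diag(\alpha_{\ell j})_{j\in J}$. The case $J=\emptyset$ is trivial. By (T3) with $q=m$ and Markov's inequality, $\|A_JD^{1/2}\|\le C\sqrt m$ except with probability $\exp(-m)$. Condition on columns $A_J$ for which this bound holds and $J$ is well conditioned. The net of Lemma \ref{path} is now fixed, and $a_\ell$ is independent of it.

Let $\bh=\Phi\bu$ be a point of the net. Then $\Phi_\ell^*\bh=\sum_ia_{i\ell}b_i$ with $b_i=m^{-1}\sum_{j\in J}a_{ij}P_\ell u_j$. Since $\|P_\ell u_j\|_2\le\alpha_{\ell j}\|u_j\|_2$, the matrix with rows $P_\ell u_j$ can be written as $D^{1/2}X$ with $\|X\|_F^2\le\Gamma\|\bu\|_{2,\infty}^2$. Therefore
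\[
\sum_i\|b_i\|_2^2=\frac{\|A_JD^{1/2}X\|_F^2}{m^2}\le\frac{C\Gamma}m\|\bu\|_{2,\infty}^2 .
\]
By (T4), $\|\Phi_\ell^*\bh\|_2\le\|\bu\|_{2,\infty}/12$ except with probability $2\exp(-cm/\Gamma)$. The union bound over the net and over $\ell$ gives a total failure probability of at most
\[
N\exp(-m)+1600Ns\exp(-cm/\Gamma)\le\varepsilon/2 .
\]

For any $\mu$, choose $\nu$ as in Lemma \ref{path}. Then $\|\bu^J_\mu-\bu^J_\nu\|_2\le\sqrt2/20$, and $\|\Phi_\ell\|\le\sqrt{3/2}$ if $\{\ell\}$ is well conditioned. Hence
\[
\|\Phi_\ell^*\bh^J_\mu\|_2\le\frac1{12}\Big(\|\bu^J_\mu\|_{2,\infty}+\frac{\sqrt2}{20}\Big)+\frac{\sqrt{3/2}}{20}
\le\frac{1+\|\bu^J_\mu\|_{2,\infty}}{12}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Let $t=\lfloor c_1m/(2\ln N)\rfloor$. By \eqref{mcond}, $t\ge1$ and $c\tau\le t\le\tau$. If $|T|\le t$, then
\[
\|\Lambda^{S\cup T}\|_\infty\le\gamma:=\|\Lambda_S\|_\infty+t,\qquad \gamma\ln N\le c_1m .
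\]
There are at most $N^t\le\exp(c_1m/2)$ sets $T\subset\oS$ of size $\min\{t,N-s\}$. By Lemma \ref{cond}, all the sets $S\cup T$ are well conditioned, except with probability $3N^2k\exp(-c_1m/2)\le\varepsilon/2$. By Lemma \ref{loo}, we may also assume \eqref{looeq}.

Fix $\mu>0$, and put $\bu=\bu^S_\mu$ and $\bh=\bh^S_\mu$. The first two conditions in \eqref{cert} follow from \eqref{kkt} and Lemma \ref{path}. For the third we bound $M=\|\bu\|_{2,\infty}$ by leaving out one column, a device used for the Lasso in \cite{JM}, among other places.

Choose $j\in S$ with $\|u_j\|_2=M$. Let $\bu'$ and $\bh'$ be the vectors associated with $J=S\setminus\{j\}$ and the same $\mu$. Put $\bg=\Phi_S^*\bh$, $\bg'=\Phi_S^*\bh'$ and $\Delta=\|\bu-\bu'\|_2$. Since $u_j'=0$, we have $M\le\Delta$ and $\|\bu'\|_{2,\infty}\le2\Delta$.

For $i\in J$, the $i$-th block of $\bz^S_\mu-\bz^J_\mu$ is $-\mu(u_i-u_i')$. So \eqref{kkt} and monotonicity give $\la u_i-u_i',g_i-g_i'\ra\le0$. Using $\|g_j\|_2\le1$, and \eqref{looeq} for $g_j'$, we obtain
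\[
\frac{\Delta^2}2\le\|\bh-\bh'\|_2^2=\la\bu-\bu',\bg-\bg'\ra\le\la u_j,g_j-g_j'\ra\le\Delta\Big(1+\frac{1+2\Delta}{12}\Big).
\]
Thus $M\le\Delta\le13/4$. For $\ell\in\oS$, \eqref{looeq} now gives $\|\Phi_\ell^*\bh\|_2\le17/48<1/2$. Lemma \ref{recovery} completes the proof. \qed

\section{Lower Bounds}

Our examples have the following form. Partition $[N]$ into \emph{clusters} $B_1,B_2,\dots$, and let $\delta\in(0,1]$. Take an orthonormal system with one vector $p_b$ for each cluster and one vector $q_j$ for each index, and set
\[
\omega_j=\sqrt{1-\delta^2}\,p_b+\delta q_j,\qquad W_j=\omega_j\otimes\R^k\qquad(j\in B_b).
\]
Let $\R^d$ be the span of the $W_j$. We call this a \emph{cluster frame}. For $i\ne j$ we have $\alpha_{ij}=1-\delta^2$ within a cluster, and $\alpha_{ij}=0$ otherwise. Let $\cM$ be the set of signals with at most one nonzero block in each cluster. Their supports satisfy $\|\Lambda_S\|_\infty\le1$.

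We call $A$ \emph{normalized} if $1/2\le\|\tilde a_j\|_2\le2$ for all $j$. A Bernoulli matrix is always normalized, and a Gaussian matrix is normalized except with probability $2N\exp(-cm)$. Throughout this section $\eta>0$, $n\ge4m$ and
\[
\tau_n=\max\{1,\ m/\ln(n/m)\}.
\]

\begin{theorem}\label{lowerL1}
Let $N=s+n$. Consider cluster frames with singleton clusters indexed by $S=[s]$ and one further cluster of size $n$, so that $\|\Lambda_S\|_\infty=0$.
\begin{itemize}
\item[(a)] For every $K\ge1$ there are such a frame and $\bx\in\cH_S$ with the following property. For every normalized $A$ there is $\|\be\|_2\le\eta$ such that every solution of $(L1)^{K\eta}$ satisfies
\[
\|\hx-\bx\|_2\ge c\Big(K+\frac1K\sqrt{\frac s{\tau_n}}\Big)\eta .
\]
\item[(b)] If $s\ge\tau_n$, there are such a frame and $\bx\in\cH_S$ with the following property. For every normalized $A$ there is $\|\be\|_2\le\eta$ such that all solutions of $(L1)^R$ and $(GL)_\mu$, for all $R\ge0$ and $\mu>0$, satisfy $\|\hx-\bx\|_2\ge c(s/\tau_n)^{1/4}\eta$.
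\end{itemize}
\end{theorem}

If $N\ge\max\{2s,8m^2\}$ and $m\ge\ln N$, then $\tau\le\tau_n\le2\tau$, so part (a) matches the noise term of Theorem \ref{upper}(a). For example, let $k=1$, $N=s^2$ with $s$ large, fix $\varepsilon$, and take the smallest $m$ allowed by \eqref{ayazm}. The worst-case factor for $(L1)^\eta$ then has order $\sqrt{s/\ln s}$. By part (b), even a parameter chosen with knowledge of $\bx$ and $\be$ cannot beat the fourth root.

We now replace the norm by an arbitrary convex penalty. On a cluster frame $\Phi$ is injective for normalized $A$, by \eqref{gram} below, so $(P_\rho)$ has a unique solution. We say that $\bx$ is \emph{$\kappa$-stable} for $(A,\rho)$ if this solution satisfies $\Err(\hx)\le\kappa\eta$ for all $\|\be\|_2\le\eta$.

\begin{theorem}\label{barrier}
Let $N=sn$ and $\kappa\ge1$. Consider the cluster frame with $s$ clusters of size $n$ and $\delta=1/(4\kappa)$. There is a random signal $\bX$, taking finitely many values in $\cM$, such that for every normalized $A$ and every convex penalty $\rho$,
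\[
\Prob\big(\bX\text{ is $\kappa$-stable for }(A,\rho)\big)\le C\kappa^2\sqrt{\tau_n/s}.
\]
\end{theorem}

The law of $\bX$ depends on neither $A$ nor $\rho$. The theorem therefore rules out nonuniform guarantees, and not only uniform ones. In the next statement, a \emph{rule} assigns a convex penalty to each matrix $A$, in such a way that the events concerned are measurable. A rule may use the frame, $s$ and $\eta$.

\begin{corollary}\label{tight}
Let $A$ be Bernoulli or Gaussian, $N=sn$, $n\ge\max\{s,4m^2\}$ and $C\ln(Nk)\le m\le cs\ln N$. There is a cluster frame with $s$ clusters for which the following statements hold.
\begin{itemize}
\item[(i)] For each $\bx\in\cM$, with probability at least $0.99$, the group Lasso with $\mu=\eta(s\tau)^{-1/4}$ has $\Err(\hx)\le C(s/\tau)^{1/4}\eta$ for all $\|\be\|_2\le\eta$.
\item[(ii)] For each rule there is a fixed $\bx\in\cM$ such that, with probability at least $0.99$, the solution of $(P_\rho)$ has $\Err(\hx)\ge c(s/\tau)^{1/4}\eta$ for some $\|\be\|_2\le\eta$.
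\item[(iii)] With probability at least $0.99$, least squares over $\cM$ has $\Err(\hx)\le5\eta$ for all $\bx\in\cM$ and all $\|\be\|_2\le\eta$.
\end{itemize}
If instead $n=4m$ and $C\ln(Nk)\le m\le cs$, the same holds with the conclusion of (ii) replaced by $\|\hx-\bx\|_2\ge c(s/m)^{1/4}\eta$.
\end{corollary}

\subsection{An auxiliary result}
Write the blocks of $\bz\in\cH$ as $z_j=\omega_j\otimes\zeta_j$ with $\zeta_j\in\R^k$. Expanding the inner product gives
\begin{equation}\label{gram}
\la\Phi\bz,\Phi\bz'\ra=(1-\delta^2)\sum_b\Big\la\sum_{j\in B_b}\tilde a_j\otimes\zeta_j,\sum_{j\in B_b}\tilde a_j\otimes\zeta_j'\Big\ra
+\delta^2\sum_j\|\tilde a_j\|_2^2\la\zeta_j,\zeta_j'\ra .
\end{equation}
In particular, different clusters have orthogonal images. Let $\bff_j\in\cH$ be the unit vector whose only nonzero block is the $j$-th, with $\zeta_j=(1,0,\dots,0)$.

\begin{lemma}\label{kernel}
There is a universal $C_0\ge1$ with the following property. Let $A$ be normalized, and let $B'$ be a set of at least $n/2$ indices in one cluster. Then there is $\bv=\sum_{j\in B'}\beta_j\bff_j$ such that
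\[
\|\Phi\bv\|_2=\eta,\qquad
\|\bv\|_{2,1}\le L:=\frac{C_0\sqrt{\tau_n}\,\eta}{\delta},\qquad
|\la\Phi\bz,\Phi\bv\ra|\le2\delta\eta\|\bz\|_2\quad(\bz\in\cH).
\]
\end{lemma}

\begin{proof}
By (T5) there is $\beta\ne0$ with $A_{B'}\beta=0$ and $\|\beta\|_1\le C\sqrt{\tau_n}\|\beta\|_2$. For $\bz'=\bv$ the first sum in \eqref{gram} vanishes, so
\[
\la\Phi\bz,\Phi\bv\ra=\delta^2\sum_{j\in B'}\|\tilde a_j\|_2^2\,\beta_j\la\bz,\bff_j\ra .
\]
Scale $\beta$ so that $\delta^2\sum_j\|\tilde a_j\|_2^2\beta_j^2=\eta^2$. Then $\|\Phi\bv\|_2=\eta$ and $\|\beta\|_2\le2\eta/\delta$. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{lowerL1}}
Put $Q=\sqrt{s/\tau_n}$, and let $\bx=\xi\sum_{j\in S}\bff_j$ with $\xi\ge\eta/\delta$. Take $\be=\Phi\bv$, with $\bv$ given by Lemma \ref{kernel} for the large cluster. Let $\hx$ solve any of the programs $(L1)^R$ or $(GL)_\mu$. Write $E=\|\hx-\bx\|_2$ and $\br=\by-\Phi\hx$. We claim that
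\begin{equation}\label{dich}
E\le\frac\eta{4\delta}\quad\Longrightarrow\quad\min\{E,\|\br\|_2\}\ge\frac{\delta Q\eta}{8C_0}.
\end{equation}

Assume that $E\le\eta/(4\delta)$. Then $\hat x_j\ne0$ for all $j\in S$, and
\[
\la\br,\Phi\bv\ra=\eta^2-\la\Phi(\hx-\bx),\Phi\bv\ra\ge\eta^2-2\delta\eta E\ge\eta^2/2 .
\]
In the constrained case this forces $R>0$. The point $\bx+\bv$ is then strictly feasible, so $\hx$ solves some $(GL)_\mu$. In either case $\Phi^*\br\in\mu\,\partial\|\cdot\|_{2,1}(\hx)$, and therefore $\eta^2/2\le\la\Phi^*\br,\bv\ra\le\mu L$.

For $j\in S$ we have $\|\Phi_j^*\br\|_2=\mu$. By orthogonality of the clusters, $\Phi_j^*\br=\|\tilde a_j\|_2^2(x_j-\hat x_j)$ and $\|\Phi_S\|\le2$. Hence
\[
\frac{\delta Q\eta}{2C_0}=\frac{\eta^2\sqrt s}{2L}\le\mu\sqrt s=\|\Phi_S^*\br\|_2\le\min\{4E,\,2\|\br\|_2\},
\]
which proves \eqref{dich}.

For (b), take $\delta=Q^{-1/2}$ and $\xi=\eta/\delta$. Then \eqref{dich} gives $E\ge\sqrt Q\,\eta/(8C_0)$.

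For (a), take $\delta=\min\{1,16C_0K/Q\}$ and $\xi=\eta(4K+1/\delta)$. Consider first the noise $\be=0$. Every solution is supported on $S$, since deleting the large cluster preserves feasibility. It is nonzero because $\|\Phi\bx\|_2>K\eta$. So the constraint is active, and $\|\Phi_S\|\le2$ gives $E\ge K\eta/2$. If $Q\le16C_0K$, this proves (a).

Otherwise $\delta=16C_0K/Q$, and we also consider $\be=\Phi\bv$. The conclusion of \eqref{dich} would give $\|\br\|_2\ge2K\eta$, contradicting feasibility. So $E>\eta/(4\delta)=Q\eta/(64C_0K)$. The worse of the two noise vectors proves (a). \qed

\subsection{Proof of Theorem \ref{barrier}}
The idea is that the optimal value of $(P_\rho)$ is a convex function of the data. To reject the noise vectors of Lemma \ref{kernel}, this function must curve in most coordinate directions of every cluster. Along a random walk through the clusters the curvature accumulates linearly in $s$, while the distance travelled grows only like $\sqrt s$.

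Let $L=4C_0\kappa\sqrt{\tau_n}\,\eta$, as in Lemma \ref{kernel}. For $b\in[s]$, choose independently a uniform index $\ell_b\in B_b$ and a uniform sign $\xi_b$. Set
\[
\bX_0=0,\qquad \bX_b=\bX_{b-1}+2L\xi_b\bff_{\ell_b}.
\]
Let $\bX$ be $\bX_b$ for an independent uniform $b\in\{0,\dots,s-1\}$. Now fix $A$ and $\rho$, and say ``stable'' for $\kappa$-stable. We may assume that some stable signal exists.

\medskip\noindent\emph{Step 1: a Lipschitz convex function.}
Let $\hx(\by)$ be the solution of $(P_\rho)$, let $\varphi(\by)$ be its optimal value, and put $\br(\by)=\by-\Phi\hx(\by)$. For any $\by$ and $\by'$, optimality and convexity of the square give
\begin{align*}
\rho(\hx(\by'))&\ge\rho(\hx(\by))+\la\br(\by),\Phi(\hx(\by')-\hx(\by))\ra,\\
\tfrac12\|\br(\by')\|_2^2&\ge\tfrac12\|\br(\by)\|_2^2+\la\br(\by),\br(\by')-\br(\by)\ra .
\end{align*}
Adding these, we get $\varphi(\by')\ge\varphi(\by)+\la\br(\by),\by'-\by\ra$. Let $\mathcal G=\{\by:\|\br(\by)\|_2\le2\kappa\eta\}$. If $\bx$ is stable and $\|\be\|_2\le\eta$, then $\|\br(\Phi\bx+\be)\|_2\le\eta+\kappa\eta$, so $\Phi\bx+\be\in\mathcal G$. Define
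\[
\psi(\by')=\sup_{\by\in\mathcal G}\big[\varphi(\by)+\la\br(\by),\by'-\by\ra\big].
\]
This function is convex and $2\kappa\eta$-Lipschitz, and $\psi\le\varphi$. In particular,
\begin{equation}\label{subgrad}
\psi(\by')\ge\psi(\by)+\la\br(\by),\by'-\by\ra\qquad\text{for all }\by\in\mathcal G\text{ and all }\by' .
\end{equation}

\medskip\noindent\emph{Step 2: curvature at stable signals.}
For $\bx\in\cH$ define
\[
D_\bx(\bw)=\psi(\Phi\bx+\Phi\bw)+\psi(\Phi\bx-\Phi\bw)-2\psi(\Phi\bx).
\]
This function of $\bw$ is convex, even and nonnegative, and it vanishes at $0$.

Let $\bx$ be stable, let $\bv$ be any vector supplied by Lemma \ref{kernel}, and let $\be=\pm\Phi\bv$. With $\hx=\hx(\Phi\bx+\be)$,
\[
\la\br(\Phi\bx+\be),\be\ra=\eta^2-\la\Phi(\hx-\bx),\be\ra\ge\eta^2-2\delta\kappa\eta^2=\eta^2/2 .
\]
By \eqref{subgrad}, $\psi(\Phi\bx+2\be)\ge\psi(\Phi\bx+\be)+\eta^2/2$. Adding this over the two signs gives
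\begin{equation}\label{curv}
D_\bx(2\bv)\ge D_\bx(\bv)+\eta^2\ge\eta^2 .
\end{equation}

Now fix a cluster $B_b$, and let $B'=\{\ell\in B_b:D_\bx(2L\bff_\ell)<\eta^2\}$. Suppose that $|B'|\ge n/2$. Then Lemma \ref{kernel} supplies a vector $\bv$ supported on $B'$, and $2\bv$ is a convex combination of $0$ and the vectors $\pm2L\bff_\ell$, $\ell\in B'$. By convexity $D_\bx(2\bv)<\eta^2$, which contradicts \eqref{curv}. Thus $|B'|<n/2$, and
\begin{equation}\label{avg}
\frac1n\sum_{\ell\in B_b}D_\bx(2L\bff_\ell)\ge\frac{\eta^2}2\qquad\text{for every stable $\bx$ and every $b$.}
\end{equation}

\medskip\noindent\emph{Step 3: the walk.}
We average first over $\xi_b$ and then over $\ell_b$. Using \eqref{avg} and $D_\bx\ge0$, we obtain
\[
\E\psi(\Phi\bX_b)-\E\psi(\Phi\bX_{b-1})=\tfrac12\,\E D_{\bX_{b-1}}(2L\bff_{\ell_b})\ge\frac{\eta^2}4\,\Prob(\bX_{b-1}\text{ is stable}).
\]
The clusters have orthogonal images, so $\|\Phi\bX_s\|_2\le4L\sqrt s$. Summing over $b\in[s]$ and using the Lipschitz bound gives
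\[
\frac{s\eta^2}4\,\Prob(\bX\text{ is stable})\le\E\psi(\Phi\bX_s)-\psi(0)\le8\kappa\eta L\sqrt s .
\]
Hence $\Prob(\bX\text{ is stable})\le128\,C_0\kappa^2\sqrt{\tau_n/s}$. \qed

\subsection{Proof of Corollary \ref{tight}}
Part (i) is Theorem \ref{upper}(b), applied to a set $S$ that contains the support of $\bx$ and has one index in each cluster.

For (ii), the assumptions give $\ln(n/m)\ge\frac14\ln N$ and $\tau\ge1$, so $\tau_n\le4\tau$. Take the frame of Theorem \ref{barrier} with $\kappa=c_3(s/\tau)^{1/4}$, where $c_3$ is so small that the probability there is at most $0.005$. We have $\kappa\ge1$ because $\tau\le cs$. The matrix is normalized except with probability $0.005$. So the joint probability, over independent $A$ and $\bX$, that $\bX$ is $\kappa$-stable is at most $0.01$. By Fubini's theorem, some fixed value of $\bX$ is $\kappa$-stable with probability at most $0.01$ over $A$.

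For (iii), apply Lemma \ref{cond} to $N$ identical lines, with $|I|=2$ and $\gamma=1$. A union bound shows that, with probability at least $0.99$, $\|\tilde A_I^*\tilde A_I-\Id\|\le1/2$ for all pairs $I$. By \eqref{gram}, $\|\Phi\bz\|_2^2\ge\|\bz\|_2^2/2$ then holds whenever $\bz$ has at most two nonzero blocks in each cluster. The least squares solution over $\cM$ satisfies $\|\Phi(\hx-\bx)\|_2\le2\eta$. Hence $\Err(\hx)\le(2+2\sqrt2)\eta$.

Finally, let $n=4m$, so that $\tau_n\le m$. By \eqref{gram} and (T3), $\|\Phi\|\le\max_b\|\tilde A_{B_b}\|\le C$ except with probability $s\exp(-m)$. On this event $\Err(\hx)\le(1+C)\|\hx-\bx\|_2$. Include this event in the exceptional probability $0.005$, and repeat the proof of (ii) with $\kappa=c_3(s/m)^{1/4}$. The proofs of (i) and (iii) are unchanged. \qed

\begin{remark}
The decoder in (iii) is efficient. It acts on each cluster separately and needs $N$ least squares fits of a single block.
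\end{remark}

\begin{remark}
The term $\sigma/\sqrt\tau$ in Theorem \ref{upper} holds for all tails at once. In that sense no decoder can improve it when $\tau_n\le C\tau$. Indeed, take the frame of Theorem \ref{lowerL1} with $\delta=0$. By (T5) there is $\bv\ne0$ supported on $\oS$ with $\Phi\bv=0$ and $\|\bv\|_2\ge c\|\bv\|_{2,1}/\sqrt{\tau_n}$. The signals $\bx^0\pm\bv$ have the same measurements, so one of them is recovered with error at least $\|\bv\|_2$.
\end{remark}

\begin{remark}
Theorem \ref{barrier} concerns the squared loss and a penalty chosen before the data are seen. It makes no claim about other losses, multi-stage methods, or constrained programs with norms other than $\|\cdot\|_{2,1}$. When the lower bounds are large, our examples have global coherence close to $1$. The local hypothesis of \cite{Ayaz} allows this, and there is no conflict with the constant factor of \cite{ADR}.
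\end{remark}

\section{Appendix}

We collect the standard facts used above.

\medskip\noindent\textbf{(T1) Decoupling} \cite[Theorem 8.11]{FR}. Let $\xi_i$ be independent centered random variables, with independent copies $\xi_i'$. Let $X_{ij}$ be fixed matrices with $X_{ii}=0$, and let $F$ be convex. Then
\[
\E F\Big(\sum_{i,j}\xi_i\xi_jX_{ij}\Big)\le\E F\Big(4\sum_{i,j}\xi_i\xi_j'X_{ij}\Big).
\]

\noindent\textbf{(T2) Gaussian series and concentration} \cite[Theorem 4.1.1]{Tropp}, \cite{Versh}. For fixed $n\times n$ matrices $X_i$ and independent standard normal $g_i$,
\[
\E\Big\|\sum_ig_iX_i\Big\|\le\sqrt{2\ln(2n)}\,\max\Big\{\Big\|\sum_iX_iX_i^*\Big\|,\Big\|\sum_iX_i^*X_i\Big\|\Big\}^{1/2}.
\]
If $f\ge0$ is a $\Theta$-Lipschitz function of a standard normal vector, then $(\E f^q)^{1/q}\le\E f+C\Theta\sqrt q$ for $q\ge1$.

\medskip\noindent\textbf{(T3) Weighted random matrices.} Let $A$ be Bernoulli or Gaussian with $m$ rows, and let $D$ be diagonal with entries in $[0,1]$. For $q\ge1$,
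\[
\big(\E\|AD^{1/2}\|^q\big)^{1/q}\le C\big(\sqrt m+\sqrt{\tr D}+\sqrt q\big).
\]
In the Gaussian case this follows from Chevet's inequality \cite[Section 8.7]{Versh} and (T2). The Bernoulli case follows by writing each Gaussian entry as its sign times its modulus and applying Jensen's inequality to the moduli.

\medskip\noindent\textbf{(T4) Vector sums.} Let $\xi_i$ be independent signs or standard normal variables, let $b_i\in\R^d$, and let $V>0$ satisfy $\sum_i\|b_i\|_2^2\le V^2$. For $\theta>0$,
\[
\Prob\Big(\Big\|\sum_i\xi_ib_i\Big\|_2>\theta V\Big)\le2\exp(-\theta^2/4).
\]
Indeed, with $X=\sum_i\xi_ib_i$ and an independent standard normal vector $g$,
\[
\E\exp\frac{\|X\|_2^2}{4V^2}=\E\exp\frac{\la g,X\ra}{\sqrt2\,V}\le\E\exp\frac{\sum_i\la g,b_i\ra^2}{4V^2}\le\sqrt2 .
\]

\noindent\textbf{(T5) Gelfand widths} \cite{GG}, \cite[Theorem 10.5]{FR}. If $n'>m$, the kernel of every $m\times n'$ matrix contains a vector $\beta\ne0$ with
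\[
\|\beta\|_1\le C\max\Big\{1,\frac m{1+\ln(n'/m)}\Big\}^{1/2}\|\beta\|_2 .
\]

\end{document}
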